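# Sparse clustering near the spectral threshold: Free-energy barriers & running time

Claude

*Autonomous unpublished manuscript*

## Abstract

The replica potential of a Gaussian mixture with sparse means predicts a hard phase, in which a free-energy barrier separates uninformed algorithms from the solution. We show that the height of this barrier also predicts how long reconstruction takes. Consider two clusters in dimension $d$, a proportional number of samples, a fraction $\rho$ of relevant features, and a signal-to-noise ratio $(1-\varepsilon)$ times the spectral threshold. We prove that the barrier has order
$$B=d\rho^2(\varepsilon_++\rho^2)^2,$$
and that it persists up to a relative distance of order $\rho^2$ above the threshold. When $B$ is at least a small power of $d$, we give an algorithm that reconstructs the mixture in time $\exp(B\,\mathrm{polylog}(1/\rho))$. The best published exponent is $\rho^2d$, up to logarithms; at the threshold ours is $\rho^6d$. We also prove a testing lower bound at degree $cB$ against polynomials that receive the singular value decomposition of the data for free. The results hold for small fixed $\rho$ as well as for $\rho\to0$, so one formula covers extensive and sub-extensive sparsity.

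## 1 Introduction

Pesce, Loureiro, Krzakala and Zdeborová [1] computed the phase diagram of clustering when the centroids have $s=\rho d$ non-zero coordinates. For small fixed $\rho$ they found a hard phase below the spectral threshold $\lambda_{\rm alg}$. Just above it they found a thin phase in which approximate message passing (AMP) is informative but not optimal. Both phases are caused by a barrier in the replica potential. They also observed that simple algorithms succeed below $\lambda_{\rm alg}$ when $s\lesssim\sqrt d$, and attributed this to a different scaling regime.

A phase diagram records only whether a barrier exists. Does the height of the barrier have a computational meaning, as it has a dynamical meaning in the Arrhenius law? If so, the potential should account for the scale $\sqrt d$ by itself. It should also predict algorithms much faster than the known ones near $\lambda_{\rm alg}$, where the barrier is low. In this manuscript we construct these algorithms and prove a matching lower bound for a large class of methods.

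## 2 Model & setting

We use the two-cluster model in the rank-one form of [1, App. B]:
$$X=\sqrt{\lambda/s}\;vu^\top+W\in\mathbb R^{d\times n}.$$
The labels $u\in\{\pm1\}^n$ are uniform, the $v_i$ are i.i.d. with law $\rho\,\mathcal N(0,1)+(1-\rho)\delta_0$, and $W$ has i.i.d. standard Gaussian entries. The ratio $\alpha=n/d$ stays in a fixed compact subset of $(0,\infty)$. The spectral threshold [2] is $\lambda_{\rm alg}=\alpha^{-1/2}$, and we write
$$\lambda=(1-\varepsilon)\lambda_{\rm alg},\qquad|\varepsilon|\le\tfrac12,\qquad d^{-1/2}\le\rho\le\rho_0 .$$
Both $\varepsilon$ and $\rho$ may be fixed or depend on $d$. Set $\varepsilon_\pm=\max(\pm\varepsilon,0)$ and
$$B=d\rho^2(\varepsilon_++\rho^2)^2,\qquad L=\log(1/\rho),\qquad \bar v=v/|v|,\qquad S=XX^\top/n .$$

Let $X=\Psi\Sigma\tilde\Psi^\top$ be a full singular value decomposition, chosen uniformly among the valid ones. The columns $\psi_1,\psi_2,\dots$ of $\Psi$ are ordered by decreasing singular value.

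The constants $c,C,\rho_0>0$ depend only on the range of $\alpha$, and $\rho_0$ is taken small enough. "W.h.p." means with probability tending to one as $d\to\infty$. The notation $o_\rho(1)$ denotes a bound that tends to zero with $\rho$. We count real arithmetic operations and Gaussian draws, treat diagonalization as polynomial time, and omit harmless integer parts.

Our **main contributions** are:

- We show that the barrier of the replica potential has order $B$, uniformly in $\rho$ and $\varepsilon$, until it disappears at $-\varepsilon\asymp\rho^2$.
- We reconstruct the mixture in time $\exp(BL^C)$. This improves the known exponent by the factor $(\varepsilon_++\rho^2)^2$, up to logarithms.
- We prove a lower bound at degree $cB$ for polynomials in the singular vectors of $X$. It extends above $\lambda_{\rm alg}$, where the spike is already visible in the spectrum.

**Related works:** Thresholding methods succeed below $\lambda_{\rm alg}$ when $s\lesssim\sqrt d$, up to logarithms [3, 4, 5]. For larger $s$, Ding, Kunisky, Wein and Bandeira [6] and Holtzman, Soffer and Vilenchik [7] gave sparse PCA algorithms with exponent $\rho^2d$, up to logarithms. These are the closest works. The matching low-degree bound in [6] assumes that $\varepsilon$ stays bounded away from zero, and our result shows that this assumption is needed.

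Barriers have mostly been used for lower bounds, against Markov chains [8] and, through the Franz–Parisi potential, against polynomials [9, 10]. For fixed priors, under a stability condition, polynomials of degree $o(d)$ cannot beat AMP [11]. Polynomials in the entries of $X$ spend much of their degree resolving the edge of the spectrum, which diagonalization does in polynomial time. This is why we use a larger class.

Several ingredients of our algorithm have antecedents.

- The bias of edge eigenvectors towards a subcritical spike was found in [12].
- Our weighted covariance step extends the spectral method for planted sparse vectors [13, 14].
- Subexponential hierarchies are known for tensor PCA [15] and planted sparse vectors [16].
- Boosting an exponentially small Paley–Zygmund probability by adding fresh noise appears in [17].
- The final steps are FastICA [18] and truncated power iteration [19].

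## 3 Main theoretical results

**The barrier.** Let $q_u(\gamma)$ and $q_v(\gamma)$ be one minus the MMSE of $u_1$ and of $v_1/\sqrt\rho$ in a scalar Gaussian channel of signal-to-noise ratio $\gamma$. Maximize the potential $\Phi_{\rm rs}(m_u,m_v)$ of [1] over $m_v$, and put $\gamma=\alpha\lambda m_u$. The resulting function $\phi$ satisfies
$$2\phi'(\gamma)=\lambda^{-1}q_u^{-1}\big(\gamma/(\alpha\lambda)\big)-q_v(\gamma).\tag{1}$$
Fix a small constant $\gamma_1$. The barrier is the largest uphill climb on the way to the macroscopic overlap $\gamma_1$:
$$\Delta\Phi=\max_{0\le\gamma\le\gamma'\le\gamma_1}\big[\phi(\gamma')-\phi(\gamma)\big].$$

**Main theoretical result 1.** *If $\varepsilon\ge-c\rho^2$, then $cB\le d\,\Delta\Phi\le CB$. If $\varepsilon\le-C\rho^2$, then $\Delta\Phi=0$.*

**Algorithmic reconstruction.**

**Main theoretical result 2.** *Fix $\tau\in(0,1)$. W.h.p., Algorithm 1 returns a $2s$-sparse unit vector $\hat v$ with*
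$$\min_\pm|\hat v\pm\bar v|^2\le C\rho L .$$
*Up to a global sign, $\hat u=\tanh(\sqrt\lambda X^\top\hat v)$ then satisfies $n^{-1}|\hat u-\mathbb E[u\mid X,v]|^2\le C\rho L+o(1)$.*

*If $B\ge d^\tau$, the running time is at most $\exp(BL^C)$, and it is polynomial if also $\varepsilon\le-L^4\rho^2$. It is polynomial whenever $B\le d^{-\tau}$.*

The algorithm works in the *spectral windows*
$$\mathcal E(\delta)=\mathrm{span}(\psi_1,\dots,\psi_r),\qquad r=\lceil d\delta^3\rceil .$$
Near the threshold, $\mathcal E(\delta)$ carries a fraction of order $\delta$ of the energy of $v$, although its relative dimension is only $\delta^3$.

A *Gaussian basis* of an $r$-dimensional subspace is a matrix $A=\Psi_0(Z^\top Z)^{1/2}O$. Here $\Psi_0$ is any orthonormal basis of the subspace, $Z$ is a $d\times r$ standard Gaussian matrix, and $O$ is an independent Haar orthogonal matrix. The law of $A$ does not depend on $\Psi_0$.

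Let $\mathsf H_k$ keep the $k$ entries of largest magnitude. Let $\mathsf R(x)$ be $\mathsf H_{2s}((S-I)x)$, normalized to unit length.

**Algorithm 1.** Put $\delta_*=\max\{\varepsilon_++\rho^2,\ d^{-1/3+\tau/9},\ s^{-1/2}\log d\}$.

1. *Build a list of unit vectors.*
   - (A) If $\varepsilon\le-L^4\delta_*$, set $\delta=|\varepsilon|$ and list $\psi_1$.
   - (B) If $-L^4\delta_*<\varepsilon\le L^{-20}$, set $\delta=L^5\delta_*$ and $D=\lceil L^4d\rho^2\delta^2\rceil$. Draw a Gaussian basis $A$ of $\mathcal E(\delta)$. Repeat $e^{C(D+\log d)}$ times: draw a standard Gaussian matrix $G$, compute $x=\mathrm{Seed}((A+G)/\sqrt2)$, and list $Ax/|Ax|$.
   - (C) If $\varepsilon>L^{-20}$, list all normalized sign vectors with $\lceil L^2\rho s\rceil$ non-zero entries, as in [6], and skip step 2.
2. *Climb.* While $\delta<\rho^{1/3}$, multiply $\delta$ by $L$. Then replace each listed $w$ by the normalized projection on $\mathcal E(\delta)$ of $\bar c\sqrt d\,w-\sin(\sqrt d\,w)$, where $\bar c=d^{-1}\sum_i\cos(\sqrt d\,w_i)$.
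3. *Round.* Replace each $w$ by $\mathsf R(\mathsf H_{\sqrt\rho\,d}\,w)$. Select the $w$ maximizing $w^\top Sw$ and return $\hat v=\mathsf R(w)$.

**Procedure Seed.** The input has rows $a_1,\dots,a_d\in\mathbb R^r$. Fix disjoint batches of rows: $I_0$ of size $\lfloor d/2\rfloor$, and $I_1,\dots,I_D$ of size $N=\lfloor d/(2D)\rfloor$.

1. Expand the polynomial $F=T_1\cdots T_D$, where
$$T_p(x)=\sum_{i\in I_p}\big(\langle a_i,x\rangle^4-6|x|^2\langle a_i,x\rangle^2+3|x|^4\big).$$
Compute $M_0=\mathbb E_{x\sim\mathcal N(0,I_r)}[xx^\top F(x)]$ and $M=(M_0^2)^{1/2}/\|M_0\|_F$.
2. For $i\in I_0$, put $a_i^\pm=(a_i\pm g_i)/\sqrt2$ with fresh $g_i\sim\mathcal N(0,I_r)$, and $\omega_i=(a_i^+)^\top Ma_i^+-\mathrm{Tr}\,M$. Draw $\Theta$ uniformly among the powers of two in $[1,\rho^{-2}]$. Return the top unit eigenvector of
$$H=\frac1{|I_0|}\sum_{i\in I_0}\omega_i\mathbf 1_{|\omega_i|\le\Theta}\big(a_i^-(a_i^-)^\top-I\big).$$

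The gain comes from the first step of Seed. Guessing a *vector* with squared correlation $\beta$ with a hidden direction $e\in\mathbb R^r$ costs about $\exp(r\beta)$. That step finds a *matrix* with $\|M\|_F=1$ and $e^\top Me\ge\beta$ at a cost of about $\exp(r\beta^2)$. The second step needs only such a matrix.

**Computational limits.** A *spectral polynomial of degree $D$* is a polynomial of degree at most $D$ in the entries of $\Psi$ and $\tilde\Psi$, whose coefficients are arbitrary measurable functions of $\Sigma$. The entries of $X$, of any resolvent of $S$ and of any spectral projector all have degree two.

Let $\mathbb P$ be the law of $X$. Let $\mathbb Q$ be the law of $O_1XO_2^\top$ with independent Haar matrices $O_1,O_2$. Under $\mathbb Q$ the spectrum is unchanged, but the spike is no longer sparse.

**Main theoretical result 3.** *Suppose that $B\ge d^\tau$ for a fixed $\tau\in(0,1)$, and that $\varepsilon\ge-\rho^2$. Put $\Lambda=d\varepsilon_-^4/\rho^2$. The following hold uniformly over spectral polynomials $f\in L^2(\mathbb Q)$ of degree at most $cB$.*

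*(a) If $\Lambda\to0$, and in particular if $\lambda\le\lambda_{\rm alg}$, then*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb P}f+\mathrm{Var}_{\mathbb Q}f}.$$

*(b) In general there is an event $\Omega$ in the planted model, not depending on $f$, such that $\mathbb P(\Omega)\to1$ and*
$$\mathbb E_{\mathbb P}[f\mathbf 1_\Omega]\le Ce^{C\Lambda}\|f\|_{L^2(\mathbb Q)}.$$

Reconstruction solves this testing problem. Given a $2s$-sparse estimate $\hat v$ as in Result 2, accept if $\hat v^\top S\hat v\ge1+\lambda/2$ and $\|S\|\le C$. Under $\mathbb P$ the test accepts w.h.p. Under $\mathbb Q$ it accepts with probability at most $e^{-cd}$, by a union bound over a net of $e^{C\rho Ld}$ sparse vectors. Its indicator therefore achieves a ratio $e^{c'd}$ in (b), whereas $\Lambda\le\rho^6d$.

Result 1 is proved in Sec. 5, Result 2 in Apps. A–C, and Result 3 in App. D.

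## 4 Reconstruction times for sparse clustering

The results divide the phase diagram into four regions.

**Hard phase, $\varepsilon\asymp1$:** Here $B\asymp s^2/d$, which is the exponent of [6]. The barrier is of order one at $s\asymp\sqrt d$. The crossover observed in [1] is thus predicted by the potential of [1] itself.

**Approach to the threshold, $\rho^2\le\varepsilon\ll1$:** Here $B\asymp\varepsilon^2s^2/d$. The exponent decreases quadratically with the distance to $\lambda_{\rm alg}$.

**Plateau, $-c\rho^2\le\varepsilon\le\rho^2$:** Here $B\asymp\rho^6d=s^6/d^5$ on both sides of $\lambda_{\rm alg}$. The barrier is large once $s\gg d^{5/6}$. In the range $d^{-1/3+\tau}\le-\varepsilon\ll(\rho^2/d)^{1/4}$, an outlier has already left the spectrum (App. A), yet Result 3(a) still applies. Detecting a spike is then easy, while spectral polynomials cannot tell that it is sparse.

**Easy phase, $\varepsilon\le-L^4\rho^2$:** There is no barrier, and under the hypotheses of Result 2 reconstruction takes polynomial time.

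## 5 Analysis of the potential

We prove Result 1. Let $\xi=v_1/\sqrt\rho$, $t=\gamma/(1+\gamma)$ and $y=\sqrt t\,\xi+\sqrt{1-t}\,g$, with $g$ standard Gaussian. Let $J(\gamma)$ be the relative entropy of $y$ with respect to $\mathcal N(0,1)$. The I-MMSE identity gives
$$2J'=q_v-t=\mathbb E\big(\mathbb E[\xi\mid y]-\sqrt t\,y\big)^2.$$
Since $q_u(x)=x-x^2+O(x^3)$, eq. (1) becomes
$$\phi'(\gamma)=A_1\varepsilon\gamma+A_2(\gamma)\gamma^2-J'(\gamma),\qquad A_1,A_2\in[c,C],\quad\gamma\le\gamma_1.\tag{2}$$

We claim that
$$J(\gamma)\le\gamma^4/\rho^2\quad(\gamma\le\rho/2),\qquad J'(\gamma)\ge c\min(1,\gamma^3/\rho^2)\quad(\gamma\le\gamma_1).\tag{3}$$

The orthonormal Hermite polynomials satisfy
$$\mathbb E\,h_{2l}(\sigma g)=\binom{2l}{l}^{1/2}2^{-l}(\sigma^2-1)^l.\tag{4}$$
The variable $\xi$ is a scale mixture with $\mathbb E\sigma^2=1$ and $|\mathbb E(\sigma^2-1)^l|\le\rho^{1-l}$. Bounding $J$ by the $\chi^2$ divergence gives $J\le\frac38\sum_{l\ge2}\gamma^{2l}\rho^{2-2l}$, which proves the first claim.

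For the second claim, a direct computation gives
$$\mathbb E[(\xi-\sqrt t\,y)\sin y]=-(1-t)(1-\rho)\sqrt t\,e^{-(1-t)/2}\big(1-e^{-t/(2\rho)}\big).$$
By Cauchy–Schwarz, $J'\ge c\gamma\min(1,\gamma^2/\rho^2)$. This suffices for $\gamma\le C\rho$.

For $\gamma\ge\rho$, let $y'=\sqrt\gamma\,\xi+g$ and $f=\mathrm{sign}(y')\mathbf 1\{y'^2>\gamma/\rho\}$. Then $\mathbb E[\xi f]\ge c\sqrt\rho$ and $\mathbb Ef^2\le\rho+2e^{-\gamma/(2\rho)}$. Hence
$$q_v\ge c\min(1,\rho e^{\gamma/(2\rho)})\ge c'\min(1,\gamma^3/\rho^2).$$
For $C\rho\le\gamma\le\gamma_1$, subtracting $t$ loses at most half of this bound. This proves (3).

Put $\gamma_*=\rho(\varepsilon_++\rho^2)^{1/2}$. By (2) and (3), $\phi'<0$ on $(C\gamma_*,\gamma_1]$. If $\varepsilon\le-C\rho^2$, then $\phi'<0$ on all of $(0,\gamma_1]$. Integrating (2) gives $\Delta\Phi\le C(\varepsilon_+\gamma_*^2+\gamma_*^3)\le CB/d$.

Conversely, for a small constant $x$,
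$$\phi(x\gamma_*)-\phi(0)\ge x^2\gamma_*^2\big[(cx-x^2)(\varepsilon_++\rho^2)-C\varepsilon_-\big].$$
This is at least $c'B/d$ when $\varepsilon_-\le c'\rho^2$. ∎

## 6 Conclusion

For two sparse clusters, three quantities agree up to powers of $\log(1/\rho)$ in the range covered by our results. They are the barrier of the replica potential, the logarithm of the running time of an explicit algorithm, and the degree up to which spectral polynomials fail.

The upper bound is unconditional. The lower bound concerns a restricted class of algorithms and a testing problem, so reading it as a bound on all algorithms requires the usual low-degree heuristic. When $\Lambda$ does not vanish we obtain only the weaker statement (b), a type of evidence for detection–recovery gaps studied in [20].

We have not treated $k\ge3$ clusters. The cubic term of the potential changes sign at $k=4+2\sqrt\alpha$ [1], and we conjecture that the plateau disappears beyond that value.

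# Appendix

## A Analysis of the spectral windows

Write $X=\theta\bar v\bar u^\top+W$, where $\bar u=u/\sqrt n$ and $\theta^2=(1-\varepsilon')\sqrt{nd}$. W.h.p., $|\varepsilon'-\varepsilon|\le s^{-1/2}\log d$. Put
$$b=\Psi^\top\bar v,\qquad m(r)=\sum_{i\le r}b_i^2,\qquad\delta_i=(i/d)^{1/3}.$$

We use two results from [21]. Let $W_0$ be a $(d-1)\times n$ standard Gaussian matrix, $S_0=W_0^\top W_0/n$, $\varphi=(d-1)/n$ and $z_+=(1+\sqrt\varphi)^2$. Let $\mathsf g(z)$ be the integral of $(z-x)^{-1}$ against the Marchenko–Pastur law of $S_0$. For fixed $\tau',\tau''>0$, the following hold w.h.p.

- *Isotropic law* (Theorem 2.5 and Remarks 2.6–2.7). For a deterministic unit vector $x$, simultaneously for all $z=z_++t^2$ with $d^{-1/3+\tau'}\le t\le1$,
$$|x^\top(z-S_0)^{-1}x-\mathsf g(z)|\le d^{\tau''}(dt)^{-1/2}.$$
- *Rigidity* (Theorem 2.10). For $i\le cd$, the $i$-th eigenvalue of $S_0$ is within $d^{\tau''-2/3}i^{-1/3}$ of its classical location.

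The classical location lies at distance $\asymp\delta_i^2$ below $z_+$. The explicit form of $\mathsf g$ gives $\mathsf g(z_+)=1/(1+\sqrt\varphi)$ and $\mathsf g(z_+)-\mathsf g(z_++t^2)\asymp t$.

**Lemma 1.** *There is a constant $K$ such that, for each fixed $\tau'>0$, the following hold w.h.p.*

*(i) If $\delta_r\ge K(d^{-1/3+\tau'}+\varepsilon'_-)$, then $m(r)\le C\delta_r^2/(\delta_r+\varepsilon'_+)$.*

*(ii) If $\delta_r\ge K(d^{-1/3+\tau'}+|\varepsilon'|)$, then $m(r)\ge c\delta_r$.*

*(iii) If $\varepsilon'_-\ge Kd^{-1/3+\tau'}$, then $m(1)\ge c\varepsilon'_-$.*

*Proof.* In a basis starting with $\bar v$, the matrix $X$ has first row $x=X^\top\bar v$ and an independent remainder $W_0$. Let $z_1\ge z_2\ge\cdots$ be the eigenvalues of $S$. The Schur complement formula gives
$$h(z):=\Big(\sum_i\frac{b_i^2}{z-z_i}\Big)^{-1}=z\Big(1-\frac1nx^\top(z-S_0)^{-1}x\Big).$$
On $(\|S_0\|,\infty)$ the function $h$ is increasing and concave, and it is positive exactly when $z>z_1$.

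We have $|x|^2/n=1+(1-\varepsilon')\sqrt\varphi+O_P(d^{-1/2})$. For $\tau''<\tau'$, the error in the isotropic law is $o(t)$. Therefore
$$h(z_++t^2)=A_1(t)\,t+A_2(t)\,\varepsilon',\qquad A_1,A_2\in[c,C].\tag{5}$$

Let $C(d^{-1/3+\tau'}+\varepsilon'_-)\le t\le1$. Applying (5) at $t/2$ gives $z_1\le z_++t^2/4$. Rigidity and interlacing give $z_+-z_i\asymp\delta_i^2$ for $i\ge d^{\tau'}$. Thus $z_++t^2-z_i\asymp t^2+\delta_i^2$ for every $i$, and (5) yields
$$\sum_i\frac{b_i^2}{t^2+\delta_i^2}\asymp\frac1{t+\varepsilon'_+}.\tag{6}$$

Taking $t=\delta_r$ proves (i) and shows that $\sum_{i>r}b_i^2/\delta_i^2\le C/\delta_r$. Next take $t=\delta_r/K_1$, with $K_1$ large and $K$ larger still. Then
$$K_1^2m(r)/\delta_r^2\ge(cK_1-C)/\delta_r,$$
which proves (ii).

For (iii), take $t=c\varepsilon'_-$ with $c$ small, so that $h(z_++t^2)<0$. Then $z_1>z_++t^2$ is an outlier, and $b_1^2=1/h'(z_1)$. By concavity, $h'(z_1)$ is at most the slope of $h$ between $z_++t^2/4$ and $z_++t^2$. By (5), this slope is at most $C/\varepsilon'_-$. ∎

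From now until the end of App. C, we condition on $v$ and put $\xi=\sqrt d\,\bar v$. For a unit vector $e\in\mathbb R^r$, let $\mathsf N_e(\mu,m)$ be the law of a $d\times r$ matrix with independent rows
$$a_i\sim\mathcal N\big(\sqrt\mu\,\xi_ie,\ I-m\,ee^\top\big).$$
The *mass* of a subspace is the squared norm of the projection of $\bar v$ on it. By rotation invariance, a spectral window is uniformly distributed given its mass.

**Lemma 2.** *Let $A$ be a Gaussian basis of a uniform $r$-dimensional subspace of mass $m\le1/2$, and suppose $\eta:=r/d\le m/2$. There is a coupling with a uniform unit vector $e$ and $A^0\sim\mathsf N_e(m-\eta,m)$ such that $\mathbb E\|A-A^0\|_F^2\le C$.*

*Proof.* Let $y=\sqrt{m-\eta}\,\xi+\sqrt{1-m}\,g$ with $g\sim\mathcal N(0,I_d)$, and let $\bar y=y/|y|$. Let $Q$ be a uniform orthonormal $(r-1)$-frame in $y^\perp$, and let $\mathcal E^1$ be the span of $[Q,\bar y]$.

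By the Bartlett decomposition, $A^1=[Q,\bar y]\,T\,\mathrm{diag}(O',1)\,O$ is a Gaussian basis of $\mathcal E^1$. Here $O'$ and $O$ are Haar. The matrix $T$ is lower triangular with independent entries, which are standard Gaussian below the diagonal and satisfy $T_{jj}^2\sim\chi^2_{d-j+1}$. Let $T'$ be its leading $(r-1)\times(r-1)$ block and $(t^\top,T_{rr})$ its last row. Then
$$A^1=[\,QT'O'+\bar y\,t^\top O',\ \ T_{rr}\bar y\,]\,O.$$

Remove one degree of freedom from each diagonal entry of $T'$. The first block then becomes a standard Gaussian matrix independent of $y$. Also replace $T_{rr}$ by $|y|$; both are $\sqrt{d-r}+O(1)$ in $L^2$. These changes have mean squared Frobenius norm $O(1)$. The result is the required $A^0$, with $e^\top$ the last row of $O$.

It remains to correct the mass $\tilde m$ of $\mathcal E^1$. We have $1-\tilde m=(1-\langle\bar y,\bar v\rangle^2)(1-\zeta)$, where $\zeta\sim\mathrm{Beta}(\frac{r-1}2,\frac{d-r}2)$. In $L^2$,
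$$\langle\bar y,\bar v\rangle^2=\frac{m-\eta}{1-\eta}+O(\sqrt{m/d}),\qquad\zeta=\eta+O(\sqrt r/d).$$
Hence $\mathbb E(\tilde m-m)^2\le Cm/d$.

Rotate in the plane spanned by $\bar v$ and its projection on $\mathcal E^1$, so that the mass becomes $m$. The angle is at most $C|\tilde m-m|/\sqrt m$. The construction commutes with orthogonal maps fixing $\bar v$, so the rotated subspace is uniform of mass $m$. The rotated $A^1$ is a Gaussian basis of it, and we take this as $A$.

Finally, $\|A^1\|$ is independent of $\mathcal E^1$, and $\mathbb E\|A^1\|^2\le Cd$. So the rotation moves $A^1$ by $O(1)$ in mean squared Frobenius norm. ∎

## B Building the seed

Consider case (B) of Algorithm 1, and apply Lemma 1 with $\tau'=\tau/9$. The window $\mathcal E(\delta)$ has mass $m\asymp\delta$. The definitions give
$$L^5\rho^2\le\delta\le L^{-14},\qquad\eta\asymp\delta^3,\qquad d\rho^6\le D\le r,\qquad\rho^{-3/2}\le N\le\rho^{-6}.$$

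Call a batch $I$ *rich* if at least $\rho|I|/10$ of its indices have $|v_i|\ge1$. W.h.p., $v$ has the following properties, which we assume from now on.

- Its support has size at most $2s$, and $|v|^2/s\in[0.9,1.1]$.
- We have $\sum_{v_i\ne0}e^{\rho\xi_i^2/4}\le Cs$. In particular, $d^{-1}\sum_i\xi_i^{2j}\le C\rho^{1-j}$ for $1\le j\le4$.
- The batch $I_0$ is rich, and at most $\rho D$ other batches are not.

For the last property, each small batch fails to be rich independently, with probability at most $e^{-c/\sqrt\rho}$. Chebyshev's inequality and $D\ge d\rho^6$ then bound the probability of more than $\rho D$ failures by $C/d$.

Put $\kappa=m^2/\rho$. Since $p^4-6mp^2+3m^2\ge p^4/2-15m^2$, every rich batch satisfies
$$\frac1{|I|}\sum_{i\in I}\big(\mu^2\xi_i^4-6m\mu\xi_i^2+3m^2\big)\ge c\kappa\qquad\text{for }m/2\le\mu\le m.\tag{7}$$

In Lemmas 3 and 4, the input of Seed has law $\mathsf N_e(\mu,m)$, for any $e$, any $m\asymp\delta$ and any $\mu\in[m/2,m]$.

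**Lemma 3.** *With probability at least $e^{-CD}$, we have $e^\top Me\ge cL^{-1}\sqrt{D/r}$.*

*Proof.* Write $x=te+z$ with $z\perp e$, and put $y_i=\langle a_i,e\rangle$. With monic Hermite polynomials, the addition formula reads
$$T_p(te+z)=\sum_{i\in I_p}\sum_{j=0}^4\binom4j t^j\,\mathrm{He}_j(y_i)\,|z|^{4-j}\,\mathrm{He}_{4-j}\big(\langle a_i,z\rangle/|z|\big).\tag{8}$$
Expand $F=\sum_{j=0}^{4D}t^jF_j(z)$. The components of the rows orthogonal to $e$ are standard Gaussian and independent of $y$. Hermite orthogonality therefore gives
$$\mathbb E[F_j(z)F_{j'}(z')]=\mathbf 1_{j=j'}\,c_j\langle z,z'\rangle^{4D-j},\qquad c_j\ge0.$$

For independent standard Gaussian $z,z'\in e^\perp$ and even $k$, let $Q_k=\mathbb E\langle z,z'\rangle^k$. Then $Q_{k+2}=(k+1)(r-1+k)Q_k$. For even $j$, define
$$\nu_j=c_j\,((j-1)!!)^2\,Q_{4D-j}.$$
Let $\Pi=I-ee^\top$, and set
$$Y_1=(e^\top M_0e)^2,\qquad Y_2=|\Pi M_0e|^2,\qquad Y_3=\|\Pi M_0\Pi\|_F^2.$$
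Integrating over $t$ and $z$ gives
$$\mathbb EY_1=\sum_{j\text{ even}}(j+1)^2\nu_j,\qquad\mathbb EY_3=\sum_{j\text{ even}}\nu_j\frac{Q_{4D-j+2}}{Q_{4D-j}}\le25Dr\sum_{j\text{ even}}\nu_j.\tag{9}$$

We now show that small values of $j$ carry at most half of $\sum_j\nu_j$.

First, $c_{4D}=\prod_p\mathbb ET_p(e)^2$. On a rich batch, $\mathbb ET_p(e)\ge cN\kappa$ by (7). On any batch, $\mathrm{Var}\,T_p(e)\ge N\ge\rho^8(N\kappa)^2$. Hence
$$c_{4D}\ge(cN\kappa)^{2D}\rho^{8\rho D}\ge(c'N\kappa)^{2D}.$$

Next take $|z|=1$ and $t^2=\rho^3$, so that $t^6N\le1$. By (8),
$$\mathbb ET_p(te+z)^2\le24N+C\rho^3\sum_{i\in I_p}(1+\xi_i^8).$$
Multiply over $p$ and use $\sum_i\xi_i^8\le Cd\rho^{-3}$. This gives $\sum_jc_j\rho^{3j}\le(CN)^D$.

The recursion for $Q_k$ gives $((j-1)!!)^2Q_{4D-j}\le Q_{4D}\le(4D-1)!!\,(5r)^{2D}$. Since $(4D-1)!!\ge(cD)^{2D}$, we obtain
$$\frac{\nu_j}{\nu_{4D}}\le\rho^{-3j}\Big(\frac{Cr^2}{N\kappa^2D^2}\Big)^D\le\rho^{-3j}\Big(\frac{C'd\rho^2\delta^2}{D}\Big)^D\le e^{3Lj-6D}.$$
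The terms with $j\le D/L$ thus sum to at most $\nu_{4D}/2$. By (9), $\mathbb EY_3\le R\,\mathbb EY_1$ with $R=50L^2r/D$.

The variable $Z=Y_1-Y_3/(2R)$ satisfies $Z\le Y_1$ and $\mathbb EZ\ge\mathbb EY_1/2$. The quantity $e^\top M_0e$ is a polynomial of degree $4D$ in Gaussian variables, so hypercontractivity gives $\|Y_1\|_2\le3^{4D}\mathbb EY_1$. By Cauchy–Schwarz, $\mathbb P(Z>0)\ge3^{-8D}/4$.

Suppose that $Z>0$, and recall that $\|M_0\|_F^2=Y_1+2Y_2+Y_3$.

- If $Y_2\le Y_1+Y_3$, then $\|M_0\|_F^2\le9RY_1$. Hence $e^\top Me\ge\sqrt{Y_1}/\|M_0\|_F\ge(9R)^{-1/2}$.
- Otherwise $|M_0e|^2\ge\|M_0\|_F^2/3$. Since $0\preceq M\preceq I$, we get $e^\top Me\ge|Me|^2\ge1/3$. ∎

**Lemma 4.** *Condition on a matrix $M$ satisfying the conclusion of Lemma 3. With probability at least $c/L$, Seed returns $x$ with $|\langle x,e\rangle|\ge1/2$.*

*Proof.* The rows in $I_0$ are independent of $M$. Put $\beta=e^\top Me$. The choice of $D$ gives
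$$\beta\kappa\ge cL\sqrt\eta.\tag{10}$$
With probability at least $c/L$, the level $\Theta$ lies between $L^4(1+\beta m/\rho)$ and twice that value. Condition on this event.

Let $p_i=\sqrt{\mu/2}\,\xi_i$ and $y_i^\pm=\langle a_i^\pm,e\rangle$. These two variables have mean $p_i$, variance $1-m/2$ and covariance $-m/2$. It follows that
$$\mathbb E\big[\omega_i((y_i^-)^2-1)\big]=\tfrac\beta4\big(\mu^2\xi_i^4-6m\mu\xi_i^2+3m^2\big).$$
By (7), the average of these means over $I_0$ is at least $c\beta\kappa$.

Since $\|M\|_F=1$ and $|Me|^2\le\beta$, the subexponential norm of $\omega_i$ is at most $C(1+\beta p_i^2)$. Let $V_l=d^{-1}\sum_{i\in I_0}\mathbb E[\omega_i^2(1+(y_i^-)^2)^l]$. The moment bounds on $\xi$ give
$$V_1\le C(1+\beta^2\kappa^2/m),\qquad V_2\le C(1+\kappa+\beta^2\kappa^2/\rho).$$

A row with $\rho\xi_i^2\le L^2$ is truncated with probability at most $2e^{-cL^2}$. The other rows form a fraction at most $Ce^{-L^2/4}$. By Cauchy–Schwarz, truncation changes the average mean by at most $Ce^{-cL^2}\sqrt{V_2}$. This is negligible, because $V_2\le\rho^{-C}$ and $\beta\kappa\ge\rho^3$. Thus
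$$\bar h:=\mathbb E\,e^\top He\ge c\beta\kappa .$$

Also $\mathrm{Var}(e^\top He)\le CV_2/d=o_\rho(1)(\beta\kappa)^2$. Here we used (10) and $\kappa\le Cr$, which holds because $\delta s\ge1$.

The vectors $\Pi a_i^-$ are standard Gaussian in $e^\perp$, independent of all the $\omega_j$ and $y_j^-$. For fixed weights $w_i$ and standard Gaussian vectors $g_i\in\mathbb R^r$, Bernstein's inequality and a net give
$$\mathbb E\Big\|\sum_iw_i(g_ig_i^\top-I)\Big\|\le C(\sqrt r\,|w|_2+r|w|_\infty).$$
Consequently,
$$\mathbb E|\Pi He|+\mathbb E\|\Pi H\Pi\|\le C(\sqrt{\eta V_1}+\eta\Theta)\le C\sqrt\eta+C\beta\kappa(\delta+L^4\delta^2).$$
By (10), $\mathbb E\|H-\bar h\,ee^\top\|=o_\rho(1)\bar h$. Markov's inequality finishes the proof. ∎

Lemmas 3 and 4 give a small probability of success over the data. The next lemma transfers it to the internal randomness of the algorithm, where repetition can amplify it.

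**Lemma 5.** *W.h.p., the list in case (B) contains a vector $w\in\mathcal E(\delta)$ with $\langle w,\bar v\rangle^2\ge c\delta$. The list is built in time $d^Ce^{CLD}$.*

*Proof.* Condition on the mass $m$, and couple $A$ with $(e,A^0)$ by Lemma 2. Put $\mu=m-\eta$. For a fixed matrix $A'$, let $\pi(A')$ be the probability that $\mathrm{Seed}((A'+G)/\sqrt2)$ returns $x$ with $|\langle x,e\rangle|\ge1/2$.

Given $e$, the matrix $(A^0+G)/\sqrt2$ has law $\mathsf N_e(\mu/2,m/2)$. Lemmas 3 and 4 give $\mathbb E[\pi(A^0)\mid e]\ge e^{-CD}/L$.

Let $\mathsf q(A')$ be the standard normal quantile of $\pi(A')$. By the Neyman–Pearson lemma for Gaussian shifts, $\mathsf q$ is $1$-Lipschitz in Frobenius norm. Given $e$, the matrix $A^0$ is Gaussian with covariance at most the identity. If the median $\mathsf m$ of $\mathsf q(A^0)$ is negative, Gaussian concentration gives $\mathbb E[\pi(A^0)\mid e]\le2e^{-\mathsf m^2/8}$. Hence $\mathsf m\ge-C\sqrt{D+\log d}$.

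By concentration and Lemma 2, w.h.p. $\mathsf q(A)\ge\mathsf m-\sqrt{\log d}$. Then $\pi(A)\ge e^{-C(D+\log d)}$. If the constant in the number of repetitions is large enough, one repetition succeeds w.h.p.

W.h.p. we also have
$$\|A^\top A/d-I\|\le C\sqrt\eta,\qquad\big|A^\top\bar v/\sqrt d-\sqrt\mu\,e\big|\le C\sqrt\eta.\tag{11}$$
Since $\eta=o_\rho(1)\mu$, a successful $x$ gives the required $w$.

Finally, $F$ has at most $\binom{r+4D}{4D}\le(Cr/D)^{4D}\le e^{CLD}$ coefficients. It is expanded by $D$ multiplications, and $M_0$ is obtained by integrating monomials. ∎

## C From the seed to the clusters

**Lemma 6.** *Fix a sufficiently small constant $c_*$. W.h.p., the following holds at every iteration $\delta\to L\delta$ of step 2. Every unit vector $w\in\mathcal E(\delta)$ with $\langle w,\bar v\rangle^2\ge c_*\delta$ is mapped to a vector $w^+$ with $\langle w^+,\bar v\rangle^2\ge c_*L\delta$.*

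*Proof.* In cases (A) and (B) we have $L^4\rho^2\le\delta\le\rho^{1/3}$. By Lemma 1, $\mathcal E(L\delta)$ has mass $m\asymp L\delta$. Its relative dimension is $\eta\asymp(L\delta)^3$.

Take a Gaussian basis $A$ of this window, coupled with $(e,A^0)$, and put $\mu=m-\eta$. Outside an event of probability $C/r$, both (11) and $\|A-A^0\|_F\le\sqrt r$ hold. There are $O(\log d)$ iterations, and $r\ge d^{\tau/3}$, so these events hold at all iterations w.h.p.

Let $a_i$ be the rows of $A^0$. For $|x|\le2$, put
$$\chi(x)=\frac1d\sum_i\cos\langle a_i,x\rangle,\qquad\Gamma(x)=x\chi(x)+\nabla\chi(x).$$
Write $t=\langle x,e\rangle$ and $q=\sqrt\mu\,t$, and denote averages over $i$ by a bar. Then $\mathbb E\chi(x)=e^{-|x|^2/2}\mathcal K(t)$, where $\mathcal K(t)=e^{mt^2/2}\,\overline{\cos q\xi}$. Therefore $\mathbb E\Gamma(x)=e^{-|x|^2/2}\mathcal K'(t)\,e$, and
$$e^{-mt^2/2}\,\frac{\mathcal K'(t)}t=\eta\,\overline{\cos q\xi}+\mu\Big[\,\overline{\xi^2\big(1-\tfrac{\sin q\xi}{q\xi}\big)}-\overline{1-\cos q\xi}\,\Big].$$

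Since $\xi$ is $2s$-sparse, at least half of its energy lies on coordinates with $\xi_i^2\ge1/(4\rho)$. The first average in brackets is therefore at least $c\min(1,q^2/\rho)$. The second is at most $q^2/2$, which is much smaller. The term $\eta\,\overline{\cos q\xi}$ is positive. Hence
$$|\mathbb E\Gamma(x)|\ge c\sqrt\mu\,|q|\min(1,q^2/\rho).\tag{12}$$

For fixed $x$ and a unit vector $x'$, the quantity $\langle\Gamma(x),x'\rangle$ is an average of independent terms. Their sub-Gaussian norms are at most $C(1+|\xi_i|)$. Both $\Gamma$ and $\mathbb E\Gamma$ are $C$-Lipschitz on our event. Hoeffding's inequality on a net of mesh $\eta$ gives, with probability at least $1-e^{-r}$,
$$\sup_{|x|\le2}|\Gamma(x)-\mathbb E\Gamma(x)|\le C\sqrt{\eta L}.$$
Replacing $A^0$ by $A$ changes $\Gamma$ by $O(\sqrt\eta)$.

Now write $\sqrt d\,w=Ax$. By (11), $|x|\le2$ and $q^2\ge c_*\delta/2$. The projector on the window is $A(A^\top A)^{-1}A^\top$. So $w^+$ is proportional to
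$$A(A^\top A/d)^{-1}\big[\mathbb E\Gamma(x)+O(\sqrt{\eta L})\big].$$
By (12), the first term in brackets exceeds the second by a factor of at least
$$cL^{-3/2}\min(\delta^{-1/2},\delta^{1/2}/\rho)\ge c\sqrt L.$$
The first term is parallel to $e$. By (11), $\langle w^+,\bar v\rangle^2=(1+o_\rho(1))\,m\ge c_*L\delta$. ∎

*Proof of Result 2.* Let $\lambda'=\theta^2/n$ and $E=S-I-\lambda'\bar v\bar v^\top$. A union bound over supports and nets shows that, w.h.p., for $k\in\{4s,\sqrt\rho\,d\}$,
$$|x^\top Ey|\le C\sqrt{kL/d}\qquad\text{for all }k\text{-sparse unit vectors }x,y.\tag{13}$$
If $a$ is $2s$-sparse, then $|\mathsf H_{2s}y-a|\le2\max_{|T|\le4s}|(y-a)_T|$. Hence every $k$-sparse $x$ with $|x|\le1$ satisfies
$$\min_\pm|\mathsf R(x)\pm\bar v|\le C\sqrt{kL/d}\,\big/\,|\langle x,\bar v\rangle|.\tag{14}$$

In cases (A) and (B), Lemmas 1(iii), 5 and 6 provide a listed $w$ with $|\langle w,\bar v\rangle|\ge c\rho^{1/6}$ after step 2. Keeping its $k=\sqrt\rho\,d$ largest entries changes this overlap by at most $\sqrt{2s/k}\le2\rho^{1/4}$. The bound (14) is then $C\rho^{1/12}\sqrt L$.

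In case (C), some listed vector carries the signs of $v$ on coordinates with $|v_i|\ge1$. Its overlap is at least $cL\sqrt\rho$. The bound (14) with $k=4s$ is then $C/\sqrt L$.

In every case the rounded list contains a vector within $o_\rho(1)$ of $\pm\bar v$. By (13), the same is true of the selected vector. A last application of (14) gives the error $C\sqrt{\rho L}$.

The statement about labels follows from $\mathbb E[u\mid X,v]=\tanh(\sqrt{\lambda'}X^\top\bar v)$, together with $\lambda'=\lambda+o(1)$ and $\|X\|\le C\sqrt n$.

It remains to bound the running time. Case (A) is polynomial. Case (C) takes time $d^C\exp(CL^3\rho^2d)\le d^C\exp(CL^{43}B)$, and it does not occur when $B\le d^{-\tau}$. Case (B) takes time $d^Ce^{CLD}$.

- If $B\ge d^\tau$, then both $d(\varepsilon_++\rho^2)^3$ and $s(\varepsilon_++\rho^2)^2$ are at least $d^\tau$. So $\delta_*=\varepsilon_++\rho^2$ and $D=\lceil L^{14}B\rceil$. If also $\varepsilon\le-L^4\rho^2$, we are in case (A).
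- If $B\le d^{-\tau}$, then $\rho\le d^{-1/6}$. The quantity $d\rho^2\delta_*^2\le B+d^{2\tau/9}B^{1/3}+\rho\log^2d$ is polynomially small, so $D=1$. ∎

## D Lower bound for spectral polynomials

We prove Result 3. In this appendix $D\le cB$ is the degree of $f$, and $v$ is random again. Let $k=|\mathrm{supp}\,v|$ and $\tilde b=\tilde\Psi^\top\bar u$.

Given $(v,u)$, the density of $X$ relative to pure noise is proportional to $\exp(\theta\,b^\top\Sigma\tilde b)$. Under pure noise, $\Psi$ and $\tilde\Psi$ are independent Haar matrices, independent of $\Sigma$. This has two consequences.

- Given $(\Sigma,\theta,k)$, the pair $(b,\tilde b)$ has density proportional to $\exp(\theta\,b^\top\Sigma\tilde b)$ on the product of spheres.
- Given $(\Sigma,\theta,k,b,\tilde b)$, the vector $\bar v$ is uniform on the sphere of a uniform $k$-subset, and $u$ is independent and uniform. Given these too, $\Psi$ and $\tilde\Psi$ are independent Haar matrices conditioned on $\Psi b=\bar v$ and $\tilde\Psi\tilde b=\bar u$.

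**Harmonics of the priors.** Let $p_{j,k}$ be the spherical harmonic of degree $j$ that represents the functional $Y\mapsto\mathbb E[Y(\bar v)\mid k]$ on harmonics of that degree. Inner products are taken with respect to the uniform probability measure. Define $\tilde p_j$ in the same way from $\bar u$.

**Lemma 7.** *For $s/2\le k\le2s$ and $1\le j\le cd\rho^2$, both $\|p_{j,k}\|^2$ and $\|\tilde p_j\|^2$ are at most $(Cd/(j\rho^2))^{j/4}$.*

*Proof.* Odd degrees vanish by symmetry, so let $j\ge2$. Put $\varrho=k/d$. Let $\chi$ be the indicator of a uniform $k$-subset, and let $x_i=\chi_ig_i/\sqrt\varrho$ with standard Gaussian $g_i$. The direction of $x$ has the law of $\bar v$ and is independent of $|x|$. Also $\mathbb E|x|^j\ge d^{j/2}$.

A homogeneous harmonic polynomial $Y$ of degree $j$ lies in the $j$-th Hermite space. Its squared Gaussian norm is at most $(3d)^j\|Y\|^2$. By Cauchy–Schwarz,
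$$\|p_{j,k}\|^2\le3^j\mathcal H_j,\qquad\mathcal H_j=\sum_{|\mathbf a|=j}(\mathbb E\,h_{\mathbf a}(x))^2,$$
where $\mathbf a$ ranges over multi-indices.

Let $\chi'$ be an independent copy of $\chi$, and put $\mathsf J=\langle\chi,\chi'\rangle$ and $\bar{\mathsf J}=k^2/d$. Let $0<w\le1/2$. We use (4) and the inequality $-\log(1-t)\le t+t^2$ for $|t|\le1/2$:
$$\sum_j\mathcal H_j(w\varrho^2)^{j/2}=\mathbb E\prod_i\big(1-w(\chi_i-\varrho)(\chi_i'-\varrho)\big)^{-1/2}\le\mathbb E\,e^{\frac{w+w^2}2(\mathsf J-\bar{\mathsf J})+2w^2\bar{\mathsf J}}\le e^{3w^2\bar{\mathsf J}}.$$
The last step is Hoeffding's comparison of hypergeometric and binomial variables. Taking $w=\sqrt{j/\bar{\mathsf J}}$ proves the first bound.

For the labels, use $x=u$. Since $h_2(1)=0$ and $\sup_l|h_l(1)|<\infty$, we have $\sum_j\mathcal H_jz^j\le e^{Cnz^4}$ for $0<z\le1/2$. Take $z=(j/n)^{1/4}$. ∎

**The good event.** We may replace $\varepsilon'$ by $\varepsilon$ in Lemma 1(i), at the cost of constants. Indeed, if $\varepsilon\ge\rho^2$, then $B\ge d^\tau$ implies $\varepsilon'\ge\varepsilon/2$ w.h.p. If $\varepsilon<\rho^2$, it implies $s\ge d^{5/6}$, so $|\varepsilon'-\varepsilon|\le d^{-1/3}$ w.h.p.

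Put $t_1=2K(d^{-1/3+\tau/20}+\varepsilon_-)$ and $r_1=\lceil dt_1^3\rceil$. Let $\Omega$ be the event that $s/2\le k\le2s$ and that, for all $r\ge r_1$,
$$\sum_{i\le r}b_i^2\le\frac{C\delta_r^2}{\delta_r+\varepsilon_+},\qquad\sum_{i>r}b_i^4\le\frac C{d(\delta_r+\varepsilon_+)},\tag{15}$$
together with the same bounds for $\tilde b$.

We check that $\mathbb P(\Omega)\to1$. The first bound is Lemma 1(i). For the second, put $\vartheta_i=b_i^2/m(i)$. Under the uniform measure on the sphere, these are independent $\mathrm{Beta}(\frac12,\frac{i-1}2)$ variables.

The conditional density of $b$ is an increasing function of $|\Sigma^\top b|^2$. This quantity is non-increasing in each $\vartheta_i$, because the singular values are ordered. By Harris's inequality, increasing events in $\vartheta$ are no more likely than under the uniform measure. Chebyshev's inequality then gives
$$\mathbb P\Big(\sum_{r<i\le2r}\vartheta_i^2>C/r\Big)\le C/r.$$
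W.h.p., therefore, for all $r=2^jr_1$,
$$\sum_{r<i\le2r}b_i^4\le\frac{C\,m(2r)^2}{r}\le\frac{C'\delta_r}{d(\delta_r+\varepsilon_+)^2}.$$
Summing over these blocks proves (15). The bounds for $\tilde b$ follow by applying the same argument to $X^\top$.

**Overlap of two replicas.** Draw two copies of $(k,b,\tilde b)$ independently given $\Sigma$, and mark the second with a prime. Changing the sign of a pair $(b_i,\tilde b_i)$ preserves both the law and $\Omega$. So, given all magnitudes, $\langle b,b'\rangle$ is a Rademacher sum.

Bound its first $r$ terms by Cauchy–Schwarz, and the others by Khintchine's inequality. Use (15) with the better of the choices $r=r_1$ and $r=\max(r_1,j)$. This gives
$$\|\mathbf 1_{\Omega\cap\Omega'}\langle b,b'\rangle\|_{L^{2j}}\le CR_j,\qquad R_j=\frac{t_1^2}{t_1+\varepsilon_+}+\sqrt{\frac j{d(\delta_j+\varepsilon_+)}}.$$

Let $P_j$ be the Gegenbauer polynomial of $S^{d-1}$ with $P_j(1)=1$. It has the representation $P_j(q)=\mathbb E(q+\mathrm i\sqrt{1-q^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform point of $S^{d-2}$. Hence $|P_j(q)|\le(|q|+C\sqrt{j/d})^j$, and
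$$\|\mathbf 1_{\Omega\cap\Omega'}P_j(\langle b,b'\rangle)\|_{L^2}\le(CR_j)^j.\tag{16}$$
The same bound holds for $\tilde b$ and the polynomials $\tilde P_j$ of $S^{n-1}$.

**The projected likelihood ratio.** If $f$ has degree at most $D$ in $\Psi$, then $y\mapsto\mathbb E[f\mid\Psi b=y]$ is a polynomial of degree at most $D$ on the sphere. The reason is that tensors invariant under the stabilizer of $b$ are spanned by products of $b$ and the identity.

The conditional description at the start of this appendix therefore gives
$$\mathbb E_{\mathbb P}[f\mathbf 1_\Omega]=\mathbb E_{\mathbb Q}\Big[f\sum_{j,l\le D}\mathcal L_{jl}\Big],\qquad\mathcal L_{jl}=\mathbb E_{k,b,\tilde b\mid\Sigma}\big[\mathbf 1_\Omega\,p_{j,k}(\Psi b)\,\tilde p_l(\tilde\Psi\tilde b)\big].$$
Here $\mathcal L_{00}=\mathbb P(\Omega\mid\Sigma)$, which tends to $1$ in $L^2(\mathbb Q)$. By Schur orthogonality, the $\mathcal L_{jl}$ are orthogonal, and
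$$\|\mathcal L_{jl}\|^2=\mathbb E\big[\mathbf 1_{\Omega\cap\Omega'}\langle p_{j,k},p_{j,k'}\rangle\,\|\tilde p_l\|^2\,P_j(\langle b,b'\rangle)\,\tilde P_l(\langle\tilde b,\tilde b'\rangle)\big].$$
Lemma 7, eq. (16) and Cauchy–Schwarz give $\|\mathcal L_{jl}\|^2\le\mathsf a_j\mathsf a_l$, where
$$\mathsf a_0=1,\qquad\mathsf a_j=\big(CdR_j^4/(j\rho^2)\big)^{j/4}.$$

We bound the two terms of $R_j$ separately. For $j\le B$, we have $\delta_j+\varepsilon_+\ge(j/B)^{1/3}(\rho^2+\varepsilon_+)$. So the second term contributes at most $C(j/B)^{1/3}$ to $dR_j^4/(j\rho^2)$.

The first term contributes at most $C\Lambda_1/j$, where $\Lambda_1=d\rho^{-2}t_1^8/(t_1+\varepsilon_+)^4$.

- If $\varepsilon\ge\rho^2$, then $\Lambda_1\le d\,t_1^6/(\rho\varepsilon)^2\le Cd^{3\tau/10}/B=o(1)$.
- If $\varepsilon<\rho^2$, then $\Lambda_1\le d\,t_1^4/\rho^2\le C\Lambda+Cd^{\tau/5}B^{-1/3}=C\Lambda+o(1)$.

We conclude that
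$$\sum_{j=1}^D\mathsf a_j\le\sum_{j\ge1}(C\Lambda_1/j)^{j/4}+\sum_{1\le j\le cB}(Cj/B)^{j/12}.$$
For small $c$, the second sum is dominated by $\sum_j2^{-j}$ and tends to zero term by term. The first sum is at most $Ce^{C\Lambda}$, and it tends to zero if $\Lambda\to0$. Cauchy–Schwarz now proves (b).

For (a), assume that $\mathbb E_{\mathbb Q}f=0$. Since $\sum_{j,l}\mathcal L_{jl}\to1$ in $L^2(\mathbb Q)$, we have
$$|\mathbb E_{\mathbb P}[f\mathbf 1_\Omega]|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$
We remove the conditioning as in [9]:
$$\big|\mathbb E_{\mathbb P}[f\mathbf 1_\Omega]-\mathbb P(\Omega)\,\mathbb E_{\mathbb P}f\big|\le\sqrt{\mathbb P(\Omega^c)\,\mathrm{Var}_{\mathbb P}f}.$$
Together, these two bounds prove (a). ∎
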